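\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sL}{\mathsf L}

\begin{document}
\title{Inference without the Model:\\ From Asymptotically Normal Dated Estimates to Efficient Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A forecaster who re-estimates a model as data arrive leaves a record of dated estimates. We ask what can be inferred from this record without the estimating equations, their derivatives, or a refit. Suppose that the estimates at proportional dates have a centered joint normal limit at an unknown polynomial rate. Their rescaled limiting errors are then stationary in logarithmic time. We derive the efficiency bound of this Gaussian problem, which for a scalar record is a geometric mean of the log-time spectrum. We construct one sequence of intervals, the same for all models, each of which is asymptotically valid. If the log-time covariance is continuous and decays polynomially, their length reaches the bound as first the sample size and then the index grows. In the Vine Copula VAR of Ng and Tao (2026), the bound for the record of dated event probabilities and marginal fits is the terminal-refit variance. The variance cost of dated transforms can therefore be removed. For root-$T$ procedures with a known bound on the number of dated averaging stages, we also obtain exact Student limits. In a two-stage Gaussian model, not knowing the first-stage effect lengthens equivariant intervals by a fraction of exact order $1/\log(T/b)$, where $b$ is the first recorded date. Near-efficiency thus requires very long records.
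\par\medskip
\noindent\textbf{Keywords}: Recursive estimation, Forecast evaluation, Self-normalization, Efficiency bounds, Joint-event forecasts.
\par\medskip
\noindent\textbf{JEL Classification}: C12, C22, C53.
\end{abstract}

\section{Introduction}

Suppose an agency reports each month the probability that employment and production will both fall. It updates its model as data arrive, and earlier forecast errors enter later estimates. An outside user can evaluate each past version of the fitted model, but does not know how the versions were estimated and cannot estimate them again. The user wants a confidence interval for the current probability. An evaluator who sees only a series of out-of-sample losses has the same difficulty with expected loss. We study what such a record of dated estimates can deliver.

Ng and Tao (2026) treat the case in which the model is known. They fit a vine copula to probability integral transforms (PITs) that keep the marginal estimates of their issue dates. Early observations then receive harmonic weights, as in West (1996), and the variance exceeds that of a terminal refit. Their intervals use scores, derivatives, and regressors. An analyst who has these inputs can usually refit as well. Dated inputs are unavoidable when someone else produced them, and in that case neither the correction nor the refit is available.

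Our starting point is that recursive weighting schemes share a symmetry. Assume that the estimates made at fixed fractions of the sample have a centered joint normal limit at a polynomial rate $T^H$. Changing the sample size by a constant factor cannot change this limit. By the argument of Lamperti (1962), the rescaled error at date $Te^{-u}$ is therefore a stationary Gaussian process in $u$. On this scale the target multiplies the decaying curve $e^{-Hu}$, which stationary noise cannot imitate. The model, the serial dependence, and the number of estimation stages affect only $H$ and the spectrum of the noise.

The main result is that this symmetry suffices for valid and efficient inference. Theorem~\ref{t:bound} gives the variance bound for an analyst who knows the Gaussian limit law. For a scalar record with a spectral density, the variance of the latest estimate is an arithmetic mean of the spectrum and the bound is the corresponding geometric mean. Theorem~\ref{t:main} constructs intervals that use neither the rate nor the spectrum. Each is asymptotically valid for every Gaussian limit of this kind, without any restriction on its dependence. When the log-time covariance is continuous and decays polynomially, their length reaches the bound in an iterated limit.

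Theorem~\ref{t:vine} applies these results to the Vine Copula VAR under the assumptions of Ng and Tao. The record consists of the dated marginal fits and the probabilities that the dated models assign to the event at the current state. Its bound is exactly the terminal-refit variance. The general procedure thus removes the cost of dated transforms without being told that a VAR, a copula, or a harmonic weight is involved.

We also determine how fast the record substitutes for the model. For root-$T$ procedures with at most $D$ dated averaging stages, Theorem~\ref{t:student} gives an explicit statistic with an exact Student limit. If the record runs from date $b$ to date $T$, the resulting interval is longer than the infeasible analytic interval by a fraction $O\{1/\log(T/b)\}$. Theorem~\ref{t:price} shows that no translation-equivariant interval improves this order, even in a Gaussian model with one dated stage. The logarithmic rate is a serious limitation at macroeconomic sample sizes, and it belongs to the problem. Proposition~\ref{p:short} gives a wider interval for short records with a known rate.

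Self-normalization also uses the path of recursive estimates (Kiefer, Vogelsang and Bunzel, 2000; Shao, 2010; Lee et al., 2022). Recent work covers confidence sequences (Kutta and Shao, 2026) and conditional predictive ability (Chen and Lai, 2026). These methods rest on a Brownian limit, which a dated first stage generally destroys. The group $t$ test of Ibragimov and M\"uller (2010) needs asymptotically independent estimates. The recursive bootstrap of Corradi and Swanson (2007) and subsampling with an unknown rate (Bertail, Politis and Romano, 1999) both require re-estimation.

The closest antecedents estimate a variance or quantile by logarithmic averaging along one path. See Peligrad and Shao (1994) for partial sums, Pelletier (1998) for stochastic approximation, and Thangavelu (2005) for a method based on almost sure limit theorems. Those results give consistency under a fixed law. We add a coverage guarantee over all Gaussian limits from finitely many dates, the efficiency bound and its attainment, and the lower bound on record length. After the change of time, our problem is a regression with stationary Gaussian errors. P\"otscher and Preinerstorfer (2018) give conditions on the design under which a finite critical value controls size over all such errors, and compute it numerically. Proposition~\ref{p:short} is a closed-form counterpart for our design. We borrow Szeg\H{o}'s theorem from prediction theory and the union over a nuisance confidence set from Berger and Boos (1994). The shift structure behind harmonic weights is known from Jeulin and Yor (1990).

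Section~2 defines the record. Section~3 states the results, and Section~4 concludes. The appendices contain all proofs. The paper is theoretical and reports no simulations.

\section{Model and Estimation}

We first state the restriction on the record and then describe the recursive procedures that motivate it.

\subsection{A dated record and its target}

At origin $T$, the analyst observes $\widehat\psi_{t|T}\in\R^q$ for dates $t\le T$. This is the estimate of a target $\psi_T$ computed from the fit made at date $t$. The first coordinate $\psi_{1,T}$ is of interest, and any others are auxiliary. Dependence on $T$ allows each dated fit to be evaluated at the current state. Index the record by its logarithmic age,
\[
 Y_T(u)=\widehat\psi_{\lceil Te^{-u}\rceil|T},\qquad u\ge0 .
\]

\begin{ass}[Gaussian record]\label{a:gauss}
There are constants $a_T>0$ and $H>0$, and a centered stationary Gaussian process $\xi$ in $\R^q$ with $\sigma^2=\Var\xi_1(0)>0$, such that
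\[
 a_T\{Y_T(u)-\psi_T\}\Longrightarrow e^{Hu}\xi(u),\qquad u\ge0,
\]
in finite-dimensional distributions.
\end{ass}

Thus $\sigma^2$ is the limiting variance of the latest estimate. For a single sequence of estimates, stationarity follows from joint normality.

\begin{lem}[Stationarity in logarithmic time]\label{l:lamperti}
Let $\widehat\psi_{t|T}=\widehat\psi_t$ and $\psi_T=\psi$, and let $a_T$ be regularly varying with index $H>0$. Suppose $\{a_T(\widehat\psi_{t_j}-\psi)\}_j$ has a centered normal limit for every finite collection of dates $t_j\le T$ with $t_j/T\to s_j\in(0,1]$. If the first coordinate at date $T$ has positive limiting variance, Assumption~\ref{a:gauss} holds.
\end{lem}

The next condition is used for efficiency. Coverage does not require it.

\begin{ass}[Log-time dependence]\label{a:decay}
The function $\Gamma(u)=E\xi(u)\xi(0)'$ is continuous, and $\|\Gamma(u)\|=O(u^{-c})$ as $u\to\infty$ for some $c>0$.
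\end{ass}

\subsection{Recursive stages and harmonic weights}

Write $G(s)=s^{-H}\xi(-\log s)$ for the limiting error at date $sT$. Call the record \emph{linear} if Assumption~\ref{a:gauss} holds with $a_T=\sqrt T$, $H=1/2$, and
\begin{equation}\label{e:linear}
 G(s)=\frac1s\int_0^s\kappa(v/s)\,dW(v).
\end{equation}
Here $W$ is a standard vector Brownian motion and $\kappa$ is a square-integrable matrix function on $(0,1)$. The value $\kappa(v)$ is the influence of an observation located at fraction $v$ of the sample.

A linear record has \emph{depth at most $D$} if $\kappa(v)$ is a polynomial of degree at most $D$ in $\log v$. Ordinary full-sample estimators have depth zero. Averaging $G$ over its dates replaces $\kappa(v)$ by $\int_v^1\kappa(x)\,dx/x$, so each dated averaging stage adds one to the depth. The recursive scheme of West (1996) has depth one when the initial estimation sample is a negligible fraction. A simple instance is
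\begin{equation}\label{e:west}
 f_t=\psi+\varepsilon_t+\frac{\sqrt\vartheta}{t}\sum_{s=0}^{t-1}\eta_s,
 \qquad \widehat\psi_t=\frac1t\sum_{s=1}^t f_s,
\end{equation}
with independent standard normal $\varepsilon_t$ and $\eta_s$. The last term in $f_t$ is the error of an unobserved first stage, and $\kappa(v)=(1,-\sqrt\vartheta\log v)$.

\subsection{The Vine Copula VAR}\label{s:vine}

In Ng and Tao (2026), a stable stationary VAR has equations $y_{it}=x_t'\beta_i+\sigma_iZ_{it}$, where $x_t$ contains an intercept and lags. The vectors $Z_t$ are iid, with standard normal margins and a fixed, correctly specified vine copula $C_{\theta_0}$. At date $t$, least squares gives $\widehat\beta_{i,t}$ and residual variances $\widehat v_{i,t}$. The estimate $\widehat\theta_t$ is fitted sequentially to the dated PITs after $b_t=\lceil t^\eta\rceil$, with $0<\eta<1$.

Let $\delta_t$ stack the errors $(\widehat\beta_{i,t}-\beta_i)/\sigma_i$ and $\widehat v_{i,t}/\sigma_i^2-1$. Under their Assumptions 1--4, which add identification and smoothness, their Theorem 3.1 gives
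\begin{equation}\label{e:ngtao}
 \sqrt t\begin{pmatrix}\widehat\theta_t-\theta_0\\ \delta_t\end{pmatrix}
 =\frac1{\sqrt t}\sum_{j=1}^t
 \begin{pmatrix}-J^{-1}\{1(j>b_t)g_j+h_{t,j}B_g\varphi_j\}\\ e_j\end{pmatrix}+o_p(1),
 \qquad h_{t,j}=\sum_{l=\max(b_t,j)}^{t-1}\frac1l .
\end{equation}
The matrices $J$ and $B_g$ are constant, and the score $g_j$ is a centered square-integrable function of $Z_j$. The vector $\varphi_j$ stacks $Z_{ij}$ and $Z_{ij}^2-1$. The vector $e_j$ stacks $Q^{-1}x_jZ_{ij}$ and $Z_{ij}^2-1$, where $Q=Ex_jx_j'$.

For fixed thresholds $c_i$, the target is $p_{T+1}=P(y_{T+1}\le c\mid y_T,y_{T-1},\ldots)$. Its estimate from the date-$t$ fit is
\[
 \widehat p_{t|T}=C_{\widehat\theta_t}\bigl(\Phi\{(c_i-x_{T+1}'\widehat\beta_{i,t})/\widehat v_{i,t}^{1/2}\}_i\bigr).
\]
Let $d_\theta(x)$ and $d_\delta(x)$ be the gradients of this probability at the true parameters and state $x$. Put
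\begin{align*}
 \zeta_0(x)&=-d_\theta(x)'J^{-1}(g_1+B_g\varphi_1)+d_\delta(x)'e_1,&
 \zeta_1(x)&=d_\theta(x)'J^{-1}B_g\varphi_1,\\
 \tau_{\rm fs}^2(x)&=E\zeta_0(x)^2,&
 \tau_{\rm ar}^2(x)&=\tau_{\rm fs}^2(x)+E\zeta_1(x)^2 .
\end{align*}
These are their terminal-refit and archive variances. Their Assumption 5 requires $C_\theta(u)$ to be twice continuously differentiable for $\theta$ near $\theta_0$ and interior $u$, and $\tau_{\rm ar}^2(x_1)>0$ almost surely. They verify their conditions for Gaussian and positive Clayton vines.

\section{Inference from the Dated Record}

We first derive the bound for a known limit law and then attain it without that knowledge. Student intervals and the required record length follow. Throughout, $0<\alpha<1/2$, $z=\Phi^{-1}(1-\alpha/2)$, and $\iota$ is the first unit vector in $\R^q$. The length of an interval is $|I|$, and unmarked matrix norms are operator norms.

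\subsection{The efficiency bound}

A finite combination $\sum_jw_j'Y_T(u_j)$ estimates $\psi_{1,T}$ when $\sum_jw_j=\iota$. Call such weights admissible, and define
\begin{equation}\label{e:sigmastar}
 \sigma_*^2=\inf\Bigl\{\Var\sum_jw_j'e^{Hu_j}\xi(u_j):\ u_j\ge0,\ \sum_jw_j=\iota\Bigr\}.
\end{equation}
Let $P_H$ be the Cauchy law with density $H/\{\pi(H^2+\omega^2)\}$.

\begin{thm}[Efficiency bound for a dated record]\label{t:bound}
Let $\xi$ and $H$ be as in Assumption~\ref{a:gauss}, with $\Gamma$ continuous.

\textup{(i)} Suppose the record is exactly $\widehat\psi_{t|T}=\psi+t^{-H}\xi\{\log(T/t)\}$ for $1\le t\le T$, and only $\psi\in\R^q$ is unknown. If $\sigma_*>0$, every interval $I$ computed from the record satisfies
\[
 \inf_\psi P_\psi(\psi_1\in I)\le2\Phi(x)-1+\sup_\psi P_\psi(T^H|I|>2x\sigma_*),\qquad x\ge0 .
\]

\textup{(ii)} If $q=1$, let $S$ be the density, relative to $P_H$, of the absolutely continuous part of the spectral measure of $\xi$. Then
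\begin{equation}\label{e:szego}
 \sigma_*^2=\exp\int\log S\,dP_H .
\end{equation}

\textup{(iii)} For a scalar linear record, put $m(\omega)=(\tfrac12-i\omega)\int_0^1\kappa(v)v^{-1/2-i\omega}dv$. Then
\begin{equation}\label{e:means}
 \Bigl\|\int_0^1\kappa(v)\,dv\Bigr\|^2\ \le\
 \sigma_*^2=\exp\int\log\|m\|^2dP_{1/2}\ \le\
 \sigma^2=\int\|m\|^2dP_{1/2}.
\end{equation}
At depth one, write $\kappa(v)=\kappa_0+\kappa_1(1+\log v)$. Then $\sigma^2=\|\kappa_0\|^2+\|\kappa_1\|^2$ and
\begin{equation}\label{e:depthone}
 \sigma_*^2=\tfrac12\bigl\{\sigma^2+(\sigma^4-4\langle\kappa_0,\kappa_1\rangle^2)^{1/2}\bigr\}.
\end{equation}
\end{thm}

Part (i) rules out valid intervals whose normalized length concentrates below $2z\sigma_*$ uniformly in $\psi$. As in M\"uller (2011), the bound constrains methods justified by the weak limit alone, since they must work for the exactly Gaussian record.

The left side of \eqref{e:means} is the variance obtained by spreading the same average influence evenly over the sample, as a terminal refit does. The right side is the variance of the latest dated estimate. The best use of a scalar record lies between them. By \eqref{e:depthone}, the equally weighted average of recursive out-of-sample losses is inefficient unless $\kappa_0$ and $\kappa_1$ are orthogonal. In \eqref{e:west}, the three variances are $1+\vartheta$, $\vartheta+\frac12+(\vartheta+\frac14)^{1/2}$, and $1+2\vartheta$.

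\subsection{A valid interval that attains the bound}

Attaining \eqref{e:sigmastar} requires the covariance of recent errors. Old errors are almost observable, because much later estimates stand in for the target. Stationarity makes their covariance informative about the present. However, the old errors may be arbitrarily dependent, so the accuracy of their sample covariance must also be learned from the record.

Fix an integer $k\ge2$ and set
\[
 M=\lceil k\log k\rceil,\qquad N=q(M+1),\qquad n=2^k,\qquad \epsilon=\alpha/(5k).
\]
Stack $Y_T(u+j/k)$, $0\le j\le M$, into $\mathbf Y(u)\in\R^N$. Let $\mathbf E$ stack $M+1$ copies of the $q\times q$ identity matrix.

\paragraph{The rate.}
Let $\Delta(u)$ be the first coordinate of $Y_T(u+1)-Y_T(u)$. Retain the exponents
\begin{equation}\label{e:rate}
 \mathcal H=\bigl\{h>0:\ \bigl|hn^2-\log|\Delta(n^2)/\Delta(0)|\bigr|\le\log(1/\epsilon)\bigr\}.
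\end{equation}

\paragraph{The covariance.}
For $h>0$ and $1\le i\le2n$, put $R_i=e^{-h(i+n)}\{\mathbf Y(i+n)-\mathbf Y(i)\}$ and
\begin{equation}\label{e:radius}
 \widehat\Sigma(h)=\frac1n\sum_{i=1}^nR_iR_i',\quad
 \widehat\gamma_l(h)=\frac1{2n}\sum_{i=1}^{2n-|l|}R_i'R_{i+|l|},\quad
 \widehat r(h)=\frac{3N}{\epsilon^{5/2}}\Bigl\{\frac1n\sum_{|l|<2n}\widehat\gamma_l(h)^2\Bigr\}^{1/2}.
\end{equation}
Let $\mathcal C$ contain every positive semidefinite $A$ with $A_{11}>0$ for which
\[
 \|A-\widehat\Sigma(h)\|\le\widehat r(h)+3e^{-hn}\|A\|\quad\text{for some }h\in\mathcal H .
\]

\paragraph{The interval.}
With $\bar A=A+k^{-1}A_{11}I_N$, let $w(A)$ minimize $w'\bar Aw$ subject to $\mathbf E'w=\iota$, and let $v(A)$ be the minimum. Define $I_{k,T}$ as the smallest closed interval containing all the points
\[
 w(A)'\mathbf Y(0)\pm z_k\sqrt{v(A)},\qquad A\in\mathcal C,\qquad
 z_k=\Phi^{-1}\{1-\alpha(1-1/k)/2\}.
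\]
Set $I_{k,T}=\R$ if $\Delta(0)\Delta(n^2)=0$ or $\mathcal C$ is empty. The only inputs are the record, $k$, and $\alpha$.

\begin{thm}[Validity and efficiency without the model]\label{t:main}
Under Assumption~\ref{a:gauss}, for every $k\ge2$,
\begin{equation}\label{e:coverage}
 \liminf_{T\to\infty}P(\psi_{1,T}\in I_{k,T})\ge1-\alpha .
\end{equation}
If Assumption~\ref{a:decay} also holds, then for every $\delta>0$,
\begin{equation}\label{e:length}
 \lim_{k\to\infty}\limsup_{T\to\infty}
 P\bigl(\bigl|a_T|I_{k,T}|-2z\sigma_*\bigr|>\delta\bigr)=0 .
\end{equation}
\end{thm}

In the limit problem, coverage holds at each fixed $k$ for all $H$ and all stationary Gaussian laws, including nonergodic ones. Strong dependence enlarges the observed radius $\widehat r$, and the interval widens accordingly. Under Assumption~\ref{a:decay} this protection has no first-order cost. For each data-generating process, a diagonal argument gives both conclusions along some $k_T\to\infty$.

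The construction establishes attainability. It reaches back to about date $T\exp(-4^k)$, and its constants are not intended for applications. The intervals below need only a few dates.

\subsection{Student intervals and the length of the record}\label{s:student}

Take a scalar record and suppose $H$ is known. Choose a ratio $r>1$, put $\rho=r^{-H}$, and define
\[
 Y_j=\rho^jY_T(j\log r),\qquad \sL Y_j=Y_{j+1}.
\]
The target enters $Y_j$ as $\rho^j\psi_T$. The filter $\sL-\rho$ removes it, whereas $1-\rho\sL$ keeps it. The two filters have the same gain at every frequency, so they produce noise with the same law. This gives observable copies of an unobserved estimation error.

\begin{thm}[Exact Student limit]\label{t:student}
Consider a scalar linear record of depth at most $D$. Let $c$ and $g$ be real polynomials with $c(\rho)=1$ and
\begin{equation}\label{e:match}
 \int_{-\pi}^{\pi}\Bigl\{|g(e^{i\omega})|^2-\frac{|c(e^{i\omega})|^2}{|e^{i\omega}-\rho|^{2D+2}}\Bigr\}\cos(j\omega)\,d\omega=0,\qquad 0\le j\le D .
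\end{equation}
Put $\nu=\deg g+D+1$ and $U_i=g(\sL)(\sL-\rho)^{D+1}Y_{\deg c+(i-1)\nu}$. For every fixed $K\ge1$,
\[
 \frac{c(\sL)Y_0-\psi_T}{(K^{-1}\sum_{i=1}^KU_i^2)^{1/2}}\Longrightarrow t_K .
\]
Condition \eqref{e:match} holds for $c(x)=\{(1-\rho x)/(1-\rho^2)\}^{D+1}$ and $g=(1-\rho^2)^{-D-1}$. It also has a solution $g$ when $c=1$.
\end{thm}

The first choice fits inside any window $[\lambda T,T]$ with $\lambda<1$ when $r$ is close to one, although its center then has a large variance. The second choice studentizes the latest estimate itself. With $D=1$, it accounts for serial dependence and for West's estimation effect without estimating either.

\begin{thm}[The cost of not knowing the model]\label{t:price}
Consider intervals that use only dates in $[Te^{-\ell},T]$.

\textup{(i)} For each $D$ there is $C=C(D,\alpha)$ with the following property. For $\ell\ge C$, one translation-equivariant interval has limiting coverage $1-\alpha$ for every scalar linear record of depth at most $D$, and $\sqrt T|I|$ has a limit law with mean at most $2z\sigma(1+C/\ell)$.

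\textup{(ii)} There is $c_\alpha>0$ with the following property. Let $\ell\ge1$ and $T\ge1$. In model \eqref{e:west}, any translation-equivariant interval with coverage at least $1-\alpha$ for all $\vartheta\in[0,1]$ satisfies
\[
 E\sqrt T|I|\ge2z(1+c_\alpha/\ell)\qquad\text{at }\vartheta=0 .
\]
\end{thm}

At $\vartheta=0$ we have $\sigma=\sigma_*=1$, so the two bounds have the same order. The proof of (ii) uses only two values of $\vartheta$, and its constant is locally uniform in $\alpha$. It therefore also bounds the limiting expected length of asymptotically valid intervals. In particular, a record covering a fixed fraction of the sample cannot match the known-model interval, however many observations it contains.

Short records still permit finite intervals when the depth is unknown or the record is not linear. For $\lambda>1/K$, put
\[
 \alpha_K(\lambda)=\frac1\pi\arcsin\sqrt{\frac{(K+1)^{K+1}\lambda}{K^K(1+\lambda)^{K+1}}} .
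\]

\begin{prop}[Short records]\label{p:short}
Let a scalar record satisfy Assumption~\ref{a:gauss} with known $H$. Put
$A_j=(1-\rho^2)^{-K}(\sL-\rho)^j(1-\rho\sL)^{K-j}Y_0$ for $0\le j\le K$, and let $c_K>1$ solve $\alpha_K(c_K^2/K)=\alpha$. The interval
$A_0\pm c_K(K^{-1}\sum_{j=1}^KA_j^2)^{1/2}$ has asymptotic coverage at least $1-\alpha$.
\end{prop}

At the 5\% level, rounding upward gives $c_1=12.71$, $c_2=5.50$, and $c_3=4.22$. The limit of $c_K$ is about $2.57$.

\subsection{Joint-event probabilities and the variance cost of the archive}

The Vine Copula VAR has a random target, and its limit is Gaussian only given the terminal state. The preceding results extend to this case.

\begin{thm}[Removing the archive cost]\label{t:vine}
Maintain Assumptions 1--5 of Ng and Tao (2026), described in Section~\ref{s:vine}. Let $\psi_{1,T}=p_{T+1}$ and $a_T=\sqrt T$.

\textup{(i)} For the record that stacks $\widehat p_{t|T}$ and all $\widehat\beta_{i,t}$ and $\widehat v_{i,t}$, conclusions \eqref{e:coverage} and \eqref{e:length} hold with $\sigma_*=\tau_{\rm fs}(x_{T+1})$.

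\textup{(ii)} For the scalar record $\widehat p_{t|T}$, they hold with
\[
 \sigma_*^2=\tfrac12\Bigl[\tau_{\rm ar}^2(x)+\bigl\{\tau_{\rm ar}^4(x)-4(E\zeta_0(x)\zeta_1(x))^2\bigr\}^{1/2}\Bigr]
 \quad\text{evaluated at }x=x_{T+1}.
\]

\textup{(iii)} For the scalar record, the conclusions of Theorem~\ref{t:student} with $D=1$ and Proposition~\ref{p:short} with $H=1/2$ hold.
\end{thm}

Dated transforms thus lose no first-order information relative to the refit. Their additional error is a linear function of the gap between the terminal marginal fit and the average of the dated fits, and the record reveals the coefficient. As in Ng and Tao, coverage is over repeated samples at the realized state. The dated fits must be evaluated at that state. We do not claim that a PIT series alone suffices.

\section{Conclusion}

Joint asymptotic normality at proportional dates makes a recursive procedure stationary in logarithmic time. Its record then supports valid intervals without knowledge of the estimation method. Under a weak decay condition, it also supports intervals that reach the bound for a known limit law. In the Vine Copula VAR, that bound is the terminal-refit variance once the dated marginal fits are included.

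The relevant sample size for learning the method is the logarithm of the ratio between the last and first dates. Knowledge of the model is therefore asymptotically unnecessary but valuable in short records. The results require centered normal limits, and they do not cover the nonstandard limits that arise with unit roots, nested forecast comparisons, or boundary parameters.

\appendix
\bigskip
{\noindent\LARGE\bfseries Appendices\par}

\section{The Gaussian Limit Problem}

We first obtain stationarity and then reduce the efficiency bound to a prediction problem on the circle.

\begin{proof}[Proof of Lemma~\ref{l:lamperti}]
Interlacing two sequences of dates shows that the limit depends only on the fractions $s_j$. The limits thus define a centered Gaussian process $G$ on $(0,1]$. Fix $c\in(0,1)$ and put $T'=\lceil cT\rceil$. The errors at dates $\lceil s_jT'\rceil$ converge to $G(s_j)$ when multiplied by $a_{T'}$, and to $G(cs_j)$ when multiplied by $a_T$. Since $a_{T'}/a_T\to c^H$, the processes $c^HG(c\,\cdot)$ and $G$ have the same law. Hence $\xi(u)=e^{-Hu}G(e^{-u})$ is stationary.
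\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
(i) Give $\psi$ the prior $N(0,\lambda I_q)$. The posterior of $\psi_1$ is normal, with nonrandom variance
\[
 v_\lambda=\min_{a\in\R^q}\{f(a)+\lambda\|a-\iota\|^2\}.
\]
Here $f(a)$ is the smallest noise variance among combinations of the record whose weights sum to $a$. The function $f$ is a nonnegative quadratic form, so $v_\lambda\to f(\iota)\ge T^{-2H}\sigma_*^2$ as $\lambda\to\infty$. An interval of length at most $2x\sigma_*T^{-H}$ has posterior probability at most $2\Phi(x\sigma_*T^{-H}v_\lambda^{-1/2})-1$. Average over the prior, separate the event that the interval is longer, and let $\lambda\to\infty$.

(ii) Let $F$ be the spectral measure. Associate the weights in \eqref{e:sigmastar} with $f(\omega)=\sum_jw_je^{Hu_j}e^{i\omega u_j}$. The variance is $\int|f|^2dF$. Since $\int e^{i\omega u}dP_H=e^{-Hu}$ for $u\ge0$, the constraint is $\int f\,dP_H=1$. Complex weights give the same infimum, because taking real parts preserves the constraint and does not increase the variance.

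The function
\[
 \chi(\omega)=\frac{\omega-iH}{\omega+iH}=1-2H\int_0^\infty e^{-Hu}e^{i\omega u}du
\]
maps $P_H$ to the uniform law on the unit circle. Each power of $\chi$ is the Fourier transform of a finite signed measure on $[0,\infty)$. It is therefore a bounded pointwise limit of the sums $f$. Conversely, for $u\ge0$,
\[
 e^{i\omega u}=\lim_{a\uparrow1}\exp\{-Hu(1+a\chi)/(1-a\chi)\}
\]
with bounded convergence, and each function on the right is a uniform limit of polynomials in $\chi$. The sums $f$ and the polynomials in $\chi$ thus have the same closure in $L^2(F+P_H)$. The objective and the constraint functional are continuous on this space, and $\int p(\chi)\,dP_H=p(0)$. Hence
\[
 \sigma_*^2=\inf\Bigl\{\int|p(\chi)|^2dF:\ p\text{ a polynomial},\ p(0)=1\Bigr\}.
\]
Szeg\H{o}'s theorem (Hoffman, 1962, Chapter 4) evaluates this infimum for any finite measure on the circle. It equals the geometric mean of the density of the absolutely continuous part relative to the uniform law. This proves \eqref{e:szego}.

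(iii) The substitution $v=e^{-y}$ in \eqref{e:linear} gives
\begin{equation}\label{e:ma}
 \xi(u)=\int_u^\infty\phi(y-u)\,d\widetilde W(y),\qquad \phi(x)=\kappa(e^{-x})e^{-x/2},
\end{equation}
for a standard Brownian motion $\widetilde W$. The spectral density is $\|\int_0^\infty\phi(x)e^{i\omega x}dx\|^2/(2\pi)$. Dividing by the density of $P_{1/2}$ gives $S=\|m\|^2$, which proves the two equalities in \eqref{e:means}. The upper inequality is Jensen's. For every $s$, $\Cov\{G(s),W(1)\}=\int_0^1\kappa$. Every admissible combination has this same covariance with $W(1)$, and projection on $W(1)$ gives the lower inequality.

At depth one, $m=\kappa_0+\kappa_1\chi$. Thus $S=\|\kappa_0\|^2+\|\kappa_1\|^2+2\langle\kappa_0,\kappa_1\rangle\cos(\arg\chi)$. For $a\ge2|b|$, the geometric mean of $a+2b\cos x$ over the circle is $\{a+(a^2-4b^2)^{1/2}\}/2$. This proves \eqref{e:depthone}.
\end{proof}

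Representation \eqref{e:ma} holds for any $q$. For a record of depth at most $D$, it shows that
\begin{equation}\label{e:polycov}
 e^{u/2}\Gamma(u)\ \text{ is a polynomial of degree at most $D$ on }u\ge0 .
\end{equation}
Such records therefore satisfy Assumption~\ref{a:decay}.

\section{Coverage over All Gaussian Records}

Two inequalities replace assumptions on dependence. The first compares one term of a stationary sequence with the terms next to it. The second shows that the radius in \eqref{e:radius} bounds the error of a sample covariance.

\subsection{Two inequalities for stationary sequences}

\begin{lem}[Ratio bound]\label{l:ratio}
Let $(A_0,\ldots,A_K)$ be centered Gaussian with a nonzero Toeplitz covariance matrix. For $\lambda>1/K$,
$P(A_0^2\ge\lambda\sum_{j=1}^KA_j^2)\le\alpha_K(\lambda)$.
\end{lem}

\begin{proof}
First let the covariance $\Sigma$ be positive definite, and put $\Lambda=\operatorname{diag}(-1,\lambda,\ldots,\lambda)$. The matrix $\Sigma\Lambda$ has one negative eigenvalue $-1/s_0$ and positive eigenvalues $\mu_j/s_0$, $1\le j\le K$. The probability in question is $P(Z_0^2\ge\sum_j\mu_jZ_j^2)$ for independent standard normal $Z_j$.

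For $s\ge0$, let $\Omega=I+s\lambda\Sigma$ and $p(s)=1/(\Omega^{-1})_{00}$. Since $\Lambda-\lambda I$ has rank one and $s\lambda\Omega^{-1}\Sigma=I-\Omega^{-1}$,
\[
 (1-s/s_0)\prod_j(1+\mu_js/s_0)=\det(I+s\Sigma\Lambda)
 =\frac{1+\lambda-p(s)}{\lambda p(s)}\det\Omega .
\]
The determinant of $\Omega$ is a product of prediction variances of orders $0,\ldots,K$. Because $\Omega$ is Toeplitz, the smallest of them is $p(s)$. Thus $\det\Omega\ge p(s)^{K+1}$.

We have $p(0)=1$ and $p(s_0)=1+\lambda$. Choose $\tau\in(0,1)$ with $p(\tau s_0)=K(1+\lambda)/(K+1)$, and define $\mu$ by $1+\tau\mu=\prod_j(1+\tau\mu_j)$. Then
\begin{equation}\label{e:mu}
 \frac{(1+\mu)^2}{4\mu}\ge(1-\tau)(1+\tau\mu)\ge\frac{K^K(1+\lambda)^{K+1}}{(K+1)^{K+1}\lambda}>1 ,
\end{equation}
and the middle term can exceed one only if $\mu>1$. Convexity gives $\prod_j(1+x\mu_j)\ge1+x\mu$ for $x\ge\tau$. The polar formula $P(Z_0^2\ge y)=\frac2\pi\int_0^{\pi/2}\exp\{-y/(2\sin^2a)\}\,da$ now yields
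\begin{align*}
 P\Bigl(Z_0^2\ge\sum_j\mu_jZ_j^2\Bigr)
 &=\frac2\pi\int_0^{\pi/2}\prod_j(1+\mu_j/\sin^2a)^{-1/2}da\\
 &\le P(Z_0^2\ge\mu Z_1^2)=\frac1\pi\arcsin\frac{2\sqrt\mu}{1+\mu}.
\end{align*}
Apply \eqref{e:mu}. For singular $\Sigma$, add $\delta I$ and let $\delta\downarrow0$ on the open event $\{A_0^2>\lambda'\sum_jA_j^2\}$, with $1/K<\lambda'<\lambda$. This event contains the original one almost surely. Finally let $\lambda'\uparrow\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:short}]
The target contributes $\psi_T$ to $A_0$ and zero to the other $A_j$. Hence $a_T(A_0-\psi_T,A_1,\ldots,A_K)$ has a centered normal limit. Let $F_r$ be the spectral measure of $\xi(j\log r)$ on the unit circle. The limiting covariances are
\[
 (1-\rho^2)^{-2K}\int\Bigl(\frac{x-\rho}{1-\rho x}\Bigr)^{i-j}|1-\rho x|^{2K}dF_r(x),
\]
because the ratio has modulus one. They form a nonzero Toeplitz matrix. Apply Lemma~\ref{l:ratio} and the portmanteau theorem to the closed event in that lemma.
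\end{proof}

\begin{lem}[An observable bound on covariance error]\label{l:cert}
Let $R_1,\ldots,R_{2n}$ be a centered stationary Gaussian sequence in $\R^N$, with $\Sigma_R=\Var R_1\ne0$ and $\gamma_l=ER_i'R_{i+l}$. Define $\widehat\Sigma$, $\widehat\gamma_l$, and $\widehat r$ by \eqref{e:radius}. For $0<\epsilon<1$,
\[
 P(\|\widehat\Sigma-\Sigma_R\|<\widehat r)\ge1-3\epsilon,\qquad
 E\sum_{|l|<2n}\widehat\gamma_l^2\le5N^2\sum_{|l|<2n}\gamma_l^2 .
\]
\end{lem}

\begin{proof}
For a unit vector $w$, the covariance matrix $\Omega_w$ of $(w'R_i)_i$ satisfies $0\preceq\Omega_w\preceq(\gamma_{i-j})$. To see this, sum over an orthonormal basis containing $w$. The Frobenius norms are ordered in the same way. Therefore
\[
 \Var\Bigl\{\frac1n\sum_{i\le n}(w'R_i)^2\Bigr\}\le\frac2n\sum_{|l|<n}\gamma_l^2\le\frac{8s^2}n,
 \qquad s^2=\sum_{|l|<2n}\bar\gamma_l^2,\quad \bar\gamma_l=\Bigl(1-\frac{|l|}{2n}\Bigr)\gamma_l .
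\]
Each off-diagonal entry of $\widehat\Sigma$ is half the difference of two such averages. Thus $E\|\widehat\Sigma-\Sigma_R\|^2\le8N^2s^2/n$, and
\begin{equation}\label{e:cheb}
 P\bigl\{\|\widehat\Sigma-\Sigma_R\|\ge3Ns/\sqrt{n\epsilon}\bigr\}\le\epsilon .
\end{equation}

It remains to bound the unknown $s$ by $\widehat s=(\sum_l\widehat\gamma_l^2)^{1/2}$. Consider
\[
 \mathcal Q=\sum_l\bar\gamma_l\widehat\gamma_l=\frac1{2n}\sum_{i,j\le2n}\bar\gamma_{i-j}R_i'R_j .
\]
The matrix $(\bar\gamma_{i-j})$ is the entrywise product of the Bartlett kernel and $(\gamma_{i-j})$, so it is positive semidefinite. Hence $\mathcal Q/s^2$ is a nonnegative combination of independent $\chi_1^2$ variables. Its mean is one, because $E\widehat\gamma_l=\bar\gamma_l$. Its Laplace transform at $t>0$ is therefore at most $(1+2t)^{-1/2}$. Markov's inequality with $t=1/(2\epsilon^2)$ gives $P(\mathcal Q\le\epsilon^2s^2)\le\sqrt e\,\epsilon$. Since $\mathcal Q\le s\widehat s$, we have $s<\widehat s/\epsilon^2$ with probability at least $1-2\epsilon$. Together with \eqref{e:cheb}, this proves the first claim.

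For the second, $2n\widehat\gamma_l$ is a sum of $N$ quadratic forms, one in each coordinate series, whose symmetric matrices have norm at most one. Each form has variance at most $2\sum_{i,j\le2n}\gamma_{i-j}^2\le4n\sum_j\gamma_j^2$. So $\Var\widehat\gamma_l\le N^2n^{-1}\sum_j\gamma_j^2$. Sum over the fewer than $4n$ lags and add $s^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Replacing the record by $a(Y_T-\psi)$, with $a>0$, leaves $\mathcal H$ unchanged, multiplies $\mathcal C$ by $a^2$, and maps $I_{k,T}$ to $a(I_{k,T}-\psi_1)$. We may therefore apply the procedure to $a_T(Y_T-\psi_T)$. For fixed $k$ it uses finitely many ages. We work with the limit $e^{Hu}\xi(u)$ and find \emph{open} sets of records on which each conclusion holds. The portmanteau theorem then transfers their probabilities.

In the limit, $V(u)=e^{-Hu}\mathbf Y(u)$ is stationary. Let $\Sigma=\Var\mathbf Y(0)$, so $\Sigma_{11}=\sigma^2$. At $h=H$,
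\begin{equation}\label{e:hindsight}
 R_i=V(i+n)-e^{-Hn}V(i),\qquad \|\Sigma_R-\Sigma\|\le3e^{-Hn}\|\Sigma\|,\qquad \Sigma_R\ne0 .
\end{equation}

\paragraph{Coverage.}
The variables $\Delta(0)$ and $e^{-Hn^2}\Delta(n^2)$ are jointly normal, with a common variance of at least $(e^H-1)^2\sigma^2$. By Lemma~\ref{l:ratio} with $K=1$, each of their two absolute ratios is at most $\epsilon$ with probability at most $(2/\pi)\arctan\epsilon\le\epsilon$.

Let $O$ be the open set on which both variables are nonzero, the inequality in \eqref{e:rate} is strict at $h=H$, and $\|\widehat\Sigma(H)-\Sigma_R\|<\widehat r(H)$. Lemma~\ref{l:cert} gives $P(O)\ge1-5\epsilon=1-\alpha/k$. On $O$, \eqref{e:hindsight} implies $\Sigma\in\mathcal C$.

The weight $w(\Sigma)$ is nonrandom, and $w(\Sigma)'\mathbf Y(0)$ is centered normal with variance below $v(\Sigma)$. The open event $|w(\Sigma)'\mathbf Y(0)|<z_kv(\Sigma)^{1/2}$ thus has probability at least $1-\alpha(1-1/k)$. Its intersection with $O$ has probability at least $1-\alpha$, and there the interval contains zero. This proves \eqref{e:coverage}.

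\paragraph{Concentration of the confidence set.}
Constants may now depend on $H$ and the law of $\xi$. Call a deterministic sequence negligible if it is $O(k^C2^{-ck})$ for some $C,c>0$. The quantities $N$, $1/\epsilon$, and $\tr\Sigma$ grow at most polynomially in $k$, since $M/k\le1+\log k$. We have $EV(u)'V(u+l)=\tr\Gamma(l)\sum_{j\le M}e^{2Hj/k}$. Assumption~\ref{a:decay} and \eqref{e:hindsight} therefore make $n^{-1}\sum_{|l|<2n}\gamma_l^2$ negligible. By Lemma~\ref{l:cert}, so is $E\widehat r(H)$.

Let $O_k$ be the open subset of $O$ on which $\widehat r(H)$, $\widehat\gamma_0(H)$, and $\|\mathbf Y(0)\|$ are each less than $k$ times their expectations. Then $P(O_k)\ge1-4/k$. On $O_k$, every $h\in\mathcal H$ satisfies $|h-H|\le2n^{-2}\log(1/\epsilon)$. Changing $H$ to $h$ multiplies $R_i$ by $e^{(H-h)(i+n)}$, where $i+n\le3n$. For large $k$, the Cauchy--Schwarz inequality gives
\[
 \|\widehat\Sigma(h)-\widehat\Sigma(H)\|+\max_l|\widehat\gamma_l(h)-\widehat\gamma_l(H)|
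 \le Cn^{-1}\log(1/\epsilon)\,\widehat\gamma_0(H).
\]
Thus $\widehat r(h)$ and $\|\widehat\Sigma(h)-\Sigma\|$ have a common negligible bound $\delta_k$ over $\mathcal H$. Also $h\ge H/2$ for large $k$. Every $A\in\mathcal C$ then satisfies
\[
 \|A-\Sigma\|\le2\delta_k+3e^{-Hn/2}(\|A-\Sigma\|+\|\Sigma\|).
\]
It follows that $\sup_{A\in\mathcal C}\|A-\Sigma\|$ has a negligible bound on $O_k$.

\paragraph{Length.}
The eigenvalues of $\bar\Sigma$ lie between $\sigma^2/k$ and a polynomial in $k$. We have
\[
 w(A)=\bar A^{-1}\mathbf E(\mathbf E'\bar A^{-1}\mathbf E)^{-1}\iota,\qquad
 v(A)=\iota'(\mathbf E'\bar A^{-1}\mathbf E)^{-1}\iota .
\]
On the set $\|A-\Sigma\|\le\sigma^2/(4k)$, both maps are therefore Lipschitz with polynomial constants. On $O_k$, the endpoints of the interval consequently differ negligibly from $w(\Sigma)'\mathbf Y(0)\pm z_kv(\Sigma)^{1/2}$.

By definition $v(\Sigma)\ge\sigma_*^2$. Conversely, take any fixed admissible combination and round its ages to the grid $\{j/k:j\le M\}$. Its variance converges by continuity of $\Gamma$, and its ridge penalty is $O(1/k)$. Hence $v(\Sigma)\to\sigma_*^2$. Since $z_k\to z$, the length is within $\delta$ of $2z\sigma_*$ throughout $O_k$ for all large $k$. This proves \eqref{e:length}. \qed

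\section{Student Limits and the Length of the Record}

Finite depth makes a filtered record finitely dependent. The lower bound instead uses the fact that small first-stage effects are hard to detect.

\begin{proof}[Proof of Theorem~\ref{t:student}]
Put $\xi_j=\xi(j\log r)$ and $v_j=(\sL-\rho)^{D+1}\xi_j$. After multiplication by $\sqrt T$, the numerator and the $U_i$ converge jointly to $c(\sL)\xi_0$ and $g(\sL)v_{j_i}$, where $j_i=\deg c+(i-1)\nu$.

By \eqref{e:polycov}, for $j\ge l$ the covariance of $\xi_l$ and $\xi_j$ is $\rho^j$ times a polynomial in $j$ of degree at most $D$. The filter $(\sL-\rho)^{D+1}$ annihilates such sequences, so
\begin{equation}\label{e:orth}
 \Cov(\xi_l,v_j)=0,\qquad j\ge l .
\end{equation}
The variable $c(\sL)\xi_0$ involves only $\xi_l$ with $l\le j_1$, and $g(\sL)v_{j_i}$ involves only $\xi_l$ with $l\le j_{i+1}$. By \eqref{e:orth}, the $K+1$ Gaussian limits are independent.

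Equation \eqref{e:orth} also shows that the autocovariances of $v$ vanish beyond lag $D$. Its spectral density $f$ is thus a cosine polynomial of degree at most $D$. The sequence $\xi_j$ has spectral density $f(\omega)|e^{i\omega}-\rho|^{-2D-2}$, and $f\ne0$ because $\sigma>0$. Condition \eqref{e:match} now makes the $K+1$ variances equal and positive, which gives the Student limit.

The first pair $(c,g)$ satisfies \eqref{e:match} because $|1-\rho e^{i\omega}|=|e^{i\omega}-\rho|$. For $c=1$, the Fourier series of the smooth positive function $|e^{i\omega}-\rho|^{-2D-2}$ converges uniformly. Some partial sum of order at least $D$ is therefore positive. The Fej\'er--Riesz theorem writes it as $|g(e^{i\omega})|^2$ for a real polynomial $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:price}]
(i) Use Theorem~\ref{t:student} with $r=e$, $c=1$, and $K=\lfloor\ell/\nu\rfloor$. The normalized length converges in law to $2t_{K,1-\alpha/2}\,\sigma(\chi_K^2/K)^{1/2}$. Its mean is at most $2t_{K,1-\alpha/2}\,\sigma$, and $t_{K,1-\alpha/2}=z+O(1/K)$.

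(ii) Put $b=\lceil Te^{-\ell}\rceil$. The record is equivalent to $(b^{-1/2}\sum_{s\le b}f_s,f_{b+1},\ldots,f_T)$, which has covariance $I+\vartheta\Omega$. Index its coordinates by $b,\ldots,T$. The first-stage terms at dates $s$ and $t$ have covariance $\vartheta/\max(s,t)$. Hence $\Omega_{bb}\le2$, $\Omega_{bt}=\sqrt b/t$, and $\Omega_{st}=1/\max(s,t)$ for $s,t>b$. It follows that
\[
 \tr\Omega^2\le4+2b\sum_{t>b}t^{-2}+2\sum_{b<t\le T}t^{-1}\le6+2\ell .
\]
Take $\psi=0$ and $\vartheta=\frac12(6+2\ell)^{-1/2}$. The likelihood ratio $\Lambda$ of this value against $\vartheta=0$ satisfies
\begin{equation}\label{e:lr}
 E_0\Lambda^2=\det(I-\vartheta^2\Omega^2)^{-1/2}\le(1-\vartheta^2\tr\Omega^2)^{-1/2}\le2 .
\end{equation}

The matrix $\{1/\max(s,t)-1/T\}_{s,t\le T}$ is positive semidefinite, being a Brownian covariance at times $1/s-1/T$. Every unbiased linear estimator of $\psi$ therefore has variance at least $(1+\vartheta)/T$. The generalized least squares estimator is independent of the contrasts of the record. An equivariant interval is this estimator plus an interval determined by the contrasts. Put $L=\sqrt T|I|/2$ and $\Psi=2\Phi-1$. Conditioning on the contrasts under each law gives
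\begin{equation}\label{e:two}
 E_0\Psi(L)\ge\Psi(z),\qquad E_\vartheta\Psi(L/\sqrt{1+\vartheta})\ge\Psi(z).
\end{equation}

We may assume $E_0L<\infty$. Let $U=\min(|L-z|,1)$. On $[0,\infty)$, $\Psi$ takes values in $[0,1]$ and has slope below one. The second inequality in \eqref{e:two} thus gives
\[
 E_\vartheta U\ge\Psi(z)-\Psi(z/\sqrt{1+\vartheta})\ge c_1\vartheta .
\]
By \eqref{e:lr} and the Cauchy--Schwarz inequality, $E_0U^2\ge c_1^2\vartheta^2/2$. Since $\Psi$ is concave on $[0,\infty)$ and $\Psi''(z)<0$,
\[
 \Psi(L)\le\Psi(z)+\Psi'(z)(L-z)-c_2U^2 .
\]
The positive constants $c_1$ and $c_2$ depend only on $z$ and are locally uniform in it. The first inequality in \eqref{e:two} now yields $E_0L-z\ge c_1^2c_2\vartheta^2/2$. Finally, $\vartheta^2\ge1/(32\ell)$ for $\ell\ge1$.
\end{proof}

\section{The Record of the Vine Copula VAR}

We extend the single-date expansion \eqref{e:ngtao} to several dates, compute the bound given the state, and then average over states.

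\begin{proof}[Proof of Theorem~\ref{t:vine}]
\emph{Joint limit.}
The vectors $\omega_j=(g_j',\varphi_j',e_j')'$ form a stationary, ergodic, square-integrable martingale difference sequence. Fix finitely many $s\in(0,1]$ and put $t=\lceil sT\rceil$. By \eqref{e:ngtao}, each parameter error multiplied by $\sqrt T$ equals
\[
 T^{-1/2}\sum_{j\le T}M_{T,s}(j/T)\,\omega_j+o_p(1),
\]
where the deterministic matrix function $M_{T,s}$ is constant on each interval $((j-1)/T,j/T]$. For $0<v<s$, we have $h_{t,\lceil Tv\rceil}\to\log(s/v)$, with the bound $1+\log(1/v)$. Also $b_t/t\to0$. Hence $M_{T,s}$ converges in $L^2(0,1)$.

For fixed step-function weights, joint convergence to Wiener integrals follows from the invariance principle for stationary ergodic martingale differences (Billingsley, 1968, Theorem 23.1). Orthogonality of the $\omega_j$ bounds the mean squared approximation error by a constant times the squared $L^2$ distance between the weights. The convergence therefore extends to $M_{T,s}$.

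To include the state, we use the separation argument of Ng and Tao. Deleting the last $\lceil\log T\rceil$ summands changes each sum by $o_p(1)$, because the weights converge in $L^2$. By stability, $x_{T+1}$ is within $o_p(1)$ of a function of the innovations at those deleted dates. The two approximations are independent. The sums and $x_{T+1}$ thus converge jointly, and the limiting state $X$ is independent of the Wiener integrals.

A Taylor expansion of the event probability is uniform on compact sets of states, and $x_{T+1}$ is tight. Given $X=x$, the limiting errors of the probability and of the marginal fits are consequently
\[
 G_1(s)=\frac1s\Bigl[W_0(s)+\int_0^s\{1+\log(v/s)\}\,dW_1(v)\Bigr],\qquad G_2(s)=\frac{W_2(s)}s .
\]
Here $(W_0,W_1,W_2)$ is a Brownian motion with the covariance of $\zeta_0(x)$, $\zeta_1(x)$, and a nonsingular diagonal rescaling of $e_1$. This is a linear limit of depth at most one, with $\sigma^2=\tau_{\rm ar}^2(x)>0$ for almost every $x$.

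\emph{The bound given the state.}
Formula \eqref{e:depthone} gives the value in (ii). For (i), the intercept implies $(Ex_j)'Q^{-1}x_j=1$. Hence $\varphi_j$ is a fixed linear function of $e_j$, and $W_1=a'W_2$ for some vector $a=a(x)$. Since $\int_0^1W_1(s)\,ds/s=-\int_0^1\log v\,dW_1(v)$,
\[
 G_1(1)+a'\int_0^1\{G_2(s)-G_2(1)\}\,ds=W_0(1).
\]
The left side is an $L^2$ limit of admissible combinations, because $G_2$ is mean-square continuous with $L^2$ norm proportional to $s^{-1/2}$. Thus $\sigma_*^2\le\tau_{\rm fs}^2(x)$. Conversely, the covariances of $G_1(s)$ and $G_2(s)$ with $W_0(1)$ do not depend on $s$. Every admissible combination therefore has covariance $\tau_{\rm fs}^2(x)$ with $W_0(1)$, and its variance is at least $\tau_{\rm fs}^2(x)$.

\emph{Averaging over states.}
Consider the interior of the set of normalized records whose interval contains zero. This open set does not depend on $x$. By the proof of Theorem~\ref{t:main}, its conditional probability is at least $1-\alpha$ for almost every $x$. Integration and the portmanteau theorem give \eqref{e:coverage}.

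For length, let $\mathcal U_k$ be the interior of the set of record--state pairs for which the length is within $2\delta$ of $2z\sigma_*(x)$. The function $\sigma_*(x)$ is continuous in both cases. For almost every $x$ and all large $k$, $\mathcal U_k$ therefore contains $O_k\times\{x\}$, where $O_k$ is the open set constructed for that conditional law. Its conditional probability tends to one. Dominated convergence and joint weak convergence give \eqref{e:length}.

Finally, the Student law in Theorem~\ref{t:student} and the bound in Proposition~\ref{p:short} hold in the limit given almost every $x$. Integrating over $X$ proves (iii).
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Berger, R. L., Boos, D. D., 1994. P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.
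\item Bertail, P., Politis, D. N., Romano, J. P., 1999. On subsampling estimators with unknown rate of convergence. \emph{Journal of the American Statistical Association} 94, 569--579.
\item Billingsley, P., 1968. \emph{Convergence of Probability Measures}. Wiley.
\item Chen, Q., Lai, S., 2026. Self-normalized tests for multistep conditional predictive ability. arXiv:2605.07404.
\item Corradi, V., Swanson, N. R., 2007. Nonparametric bootstrap procedures for predictive inference based on recursive estimation schemes. \emph{International Economic Review} 48, 67--109.
\item Hoffman, K., 1962. \emph{Banach Spaces of Analytic Functions}. Prentice-Hall.
\item Ibragimov, R., M\"uller, U. K., 2010. $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28, 453--468.
\item Jeulin, T., Yor, M., 1990. Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires. \emph{S\'eminaire de Probabilit\'es} XXIV, 227--265.
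\item Kiefer, N. M., Vogelsang, T. J., Bunzel, H., 2000. Simple robust testing of regression hypotheses. \emph{Econometrica} 68, 695--714.
\item Kutta, T., Shao, X., 2026. Anytime-valid inference for time series via self-normalization. arXiv:2611.26536.
\item Lamperti, J., 1962. Semi-stable stochastic processes. \emph{Transactions of the American Mathematical Society} 104, 62--78.
\item Lee, S., Liao, Y., Seo, M. H., Shin, Y., 2022. Fast and robust online inference with stochastic gradient descent via random scaling. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 36.
\item M\"uller, U. K., 2011. Efficient tests under a weak convergence assumption. \emph{Econometrica} 79, 395--435.
\item Ng, H., Tao, Y., 2026. Vine Copula VAR: From recursive margins to joint forecast inference. arXiv:2610.07589.
\item Peligrad, M., Shao, Q.-M., 1994. Self-normalized central limit theorem for sums of weakly dependent random variables. \emph{Journal of Theoretical Probability} 7, 309--338.
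\item Pelletier, M., 1998. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Processes and their Applications} 78, 217--244.
\item P\"otscher, B. M., Preinerstorfer, D., 2018. Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics} 207, 406--431.
\item Shao, X., 2010. A self-normalized approach to confidence interval construction in time series. \emph{Journal of the Royal Statistical Society, Series B} 72, 343--366.
\item Thangavelu, K., 2005. \emph{Quantile Estimation Based on the Almost Sure Central Limit Theorem}. Doctoral thesis, University of G\"ottingen.
\item West, K. D., 1996. Asymptotic inference about predictive ability. \emph{Econometrica} 64, 1067--1084.
\end{list}
\end{document}
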